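# The Metric Multiple Knapsack Problem with Arbitrary Capacities and Fixed Costs: a Constant Factor at Overload 1+ε

Claude

*Autonomous unpublished manuscript*

We study a minimum cost version of the multiple knapsack problem, also known as unsplittable facility location with hard capacities. Items and knapsacks lie in a metric space, and every item must be placed in one knapsack. An item pays its weight times its distance to that knapsack, and every knapsack in use pays a fixed cost. For each fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm that exceeds the capacities by a factor of at most $1+\varepsilon$. Its cost is within a constant $\alpha(\varepsilon)$ of the optimum for the original capacities. Weights, capacities and fixed costs are arbitrary, and an item need not fit into every knapsack. The best earlier guarantee we know for this setting is $O(\log n)$ in quasi-polynomial time. Without fixed costs, we prove the same guarantee against the relaxation formed by the single knapsack inequalities and the multiple cover inequalities of all unpackable sets. The constant is doubly exponential in a polynomial of $1/\varepsilon$.

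## 1 Introduction and Notation

An instance of the *metric multiple knapsack problem* consists of items $i\in N$ with weights $f_i>0$, knapsacks $k\in M$ with capacities $F_k>0$ and fixed costs $o_k\ge0$, and a metric $d$ on $V:=N\cup M$. All data are rational, and distinct points may have distance zero. A *solution* assigns every item to a knapsack and respects the capacities. Assigning $i$ to $k$ costs $f_id(i,k)$, and each knapsack $k$ in use costs $o_k$. In an *$\varepsilon$-solution*, knapsack $k$ may carry up to $(1+\varepsilon)F_k$.

Ferreira, Martin and Weismantel [FMW93] studied the multiple knapsack polytope in order to solve problems such as assigning cells to the regions of a chip. Their main subject is *joint* inequalities, which involve several knapsacks. We call the inequalities valid for a single knapsack polytope *individual*. We ask what guarantee a cutting plane method with joint inequalities can give when all items must be placed.

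Two concessions are needed unless $\mathcal P=\mathcal{NP}$. Some overload must be allowed, since deciding feasibility is $\mathcal{NP}$-complete. The costs must also have some structure, since for arbitrary costs no finite ratio is possible at overload below $3/2$ [LST90]. We show that metric costs and an arbitrarily small overload suffice.

**Theorem 1.1** *For every fixed $\varepsilon\in(0,1]$ there are a constant $\alpha(\varepsilon)$ and a deterministic polynomial time algorithm with the following property. For every instance of the metric multiple knapsack problem that has a solution, the algorithm returns an $\varepsilon$-solution costing at most $\alpha(\varepsilon)$ times the minimum cost of a solution.*

Call $I\subseteq N$ a *multiple cover* with respect to $J\subseteq M$ if the items of $I$ cannot all be packed into the knapsacks of $J$. Its *multiple cover inequality* is
$$\sum_{i\in I}\sum_{k\in J}x_{ik}\le|I|-1 .$$
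In [FMW93] the name is used for the case $\sum_{i\in I}f_i>\sum_{k\in J}F_k$, which we call a *volume cover*. See also [GR90] and [W90].

**Theorem 1.2** *Fix $\varepsilon\in(0,1]$ and consider metric instances without fixed costs. Let the rational vector $x$ satisfy all individual inequalities and $\sum_kx_{ik}=1$ for $i\in N$. In polynomial time one can find either a multiple cover inequality violated by $x$, or an $\varepsilon$-solution of cost at most $\alpha(\varepsilon)\sum_{i,k}f_id(i,k)x_{ik}$.*

The main difficulty is the range of the capacities. An item that is negligible for one knapsack may fill another, so rounding does not leave a bounded number of relevant weights. Nor can we separate the size scales by discarding items. We solve overlapping ranges of scales separately and prove that the overload suffices to join their solutions. Fixed costs add a second difficulty, because one large knapsack may serve many scales but is paid for only once.

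Section 2 reviews earlier work and collects tools. Section 3 treats an auxiliary transportation problem of fixed dimension. Section 4 organizes the knapsack problem by scales and proves the joining theorem. Section 5 gives the rounding and separation procedure, and section 6 contains conclusions.

We write $a(S):=\sum_{v\in S}a_v$, and $\|\cdot\|$ is the maximum norm. A set *separates* two points if it contains exactly one of them. For a graph $H$ on $V$, $d(H)$ is its total edge length. For $g:V\times V\to\mathbb R_+$, its *length* is $d(g):=\sum g(u,v)d(u,v)$.

For $a\in\mathbb R^V$, we call $g$ an *$a$-flow* if its net outflow at each $v$ is at least $a_v$. Let $\tau(a)$ be the minimum length of an $a$-flow. It is finite if and only if $a(V)\le0$, and for integral $a$ it is then attained by an integral flow. A *potential* is a nonnegative 1-Lipschitz function on $V$. By duality,
$$\tau(a)=\max\Big\{\sum_va_v\psi(v)\ \Big|\ \psi\text{ is a potential}\Big\}.\tag{1}$$
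We write $\tau_S$ for the same quantity on a subspace $S\subseteq V$. "Compute" always means in polynomial time.

## 2 Earlier Work and Basic Tools: a Brief Overview

Without fixed costs, Shmoys and Tardos [ST93] achieve optimal cost at overload 2. With fixed costs and equal capacities, Shmoys, Tardos and Aardal [STA97] obtain the factor 9 at overload 4. Bateni and Hajiaghayi [BH12] obtain $O(\log n)$ at overload $1+\varepsilon$, where $n=|V|$. Their algorithm takes polynomial time for equal capacities and quasi-polynomial time in general. Behsaz, Salavatipour and Svitkina [BSS16] obtain constant factors at overloads $3/2$ and $4/3$ for equal capacities. They raise the question of a factor depending only on $\varepsilon$ at overload $1+\varepsilon$. Theorem 1.1 provides such a factor for arbitrary capacities.

We use several known techniques:

- size scales for unequal capacities [HS88];
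- moat growing with reverse deletion [GW95];
- proximity arguments based on the Steinitz lemma [EW20];
- filtering [LV92] and quasi-uniform sampling [V10];
- a rounding procedure that serves as a separation oracle [CFLP00], [ASS17].

The dual argument in subsection 3.1 was suggested by the theory of Lipschitz selections [FS18].

Theorem 1.2 needs inequalities on arbitrarily many knapsacks, and volume covers are not enough. We show this with a classical bin packing pattern.

**Example 2.1** Let $h\ge1$ and $m=3h+2$. At one point put $m$ knapsacks of capacity 30, together with $2h+1$ items of weight 15, $3h+2$ of weight 10 and $5h+4$ of weight 6. Put one more such knapsack at distance 1. The total weight is $30m-1$, and no set of items weighs 29. So for $\varepsilon<1/30$ every $\varepsilon$-solution has positive cost.

Set $x_{ik}=1/m$ for the near knapsacks. This vector has cost zero. Take at most $h$ near knapsacks, and let each choose a weight class with probability equal to the total weight of the class divided by $30m$. Fill it completely from that class, drawing uniformly without replacement. The marginals are $1/m$. Hence $x$ satisfies every valid inequality of the multiple knapsack polytope (the convex hull of the feasible partial assignments) that involves at most $h$ knapsacks.

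A volume cover $I$ with $j$ near knapsacks has $j<m$ and $|I|\ge j+1$. Thus $|I|(m-j)\ge m$, and $x$ satisfies its inequality too. ■

**Lemma 2.2** ([ST93]) *From a fractional assignment one can compute an integral one, within its support and of no greater cost. The load of each knapsack grows by at most the largest weight fractionally assigned to it.* ■

**Lemma 2.3** (cf. [BG81]) *Let $Z_1,\dots,Z_p\subset\mathbb Q^D$ be finite sets of diameter at most $R$, and let $\bar z_j\in\operatorname{conv}Z_j$. One can compute $z_j\in Z_j$ with $\|\sum_{j\le h}(z_j-\bar z_j)\|\le DR$ for all $h$.*

**Proof.** Insert the indices in order. After each insertion, rewrite the sum of the inserted, unfixed vectors as a sum of convex combinations, using a basic solution. At most $D$ indices use more than one element of their set. Fix the others. After step $h$ the first $h$ vectors still have their original sum, and at most $D$ of them change later. ■

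**Lemma 2.4** *Let $\delta_1,\dots,\delta_p\in\mathbb Z^D$ have norm at most $R\in\mathbb N$ and sum $\delta$. One can compute a partition of the indices into blocks of size at most $(2DR+1)^D$ such that the sum over any union of blocks lies coordinatewise between $0$ and $\delta$.*

**Proof.** Add $\|\delta\|_1$ signed unit vectors with sum $-\delta$. By the constructive Steinitz lemma [GS80], this zero-sum family can be ordered so that all partial sums have norm at most $DR$. A partial sum repeats within $(2DR+1)^D$ steps. Cut out the segment between the two occurrences, and repeat. In any union of segments, the $\delta_j$ sum to minus a subsum of the unit vectors. ■

## 3 Transportation with Local Choices

A *system* with $D$ *rows* gives each $v\in V$ a nonempty set $Z_v\subset\mathbb Z^D$ of diameter at most $R$. The vectors themselves may be large. In this section $D$ and $R$ are fixed, and the constants in $O(\cdot)$ depend only on them.

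A *selection* chooses $z_v\in Z_v$, and a *fractional selection* chooses $z_v\in\operatorname{conv}Z_v$. Each row of a selection is a vector in $\mathbb R^V$. The *cost* $\tau(z)$ is the sum of the $\tau$-values of its rows.

A set $S$ is *balanced* if it has a selection whose row sums over $S$ are all at most 0. Disjoint unions of balanced sets are balanced. Dynamic programming tests this property, since at most $(R|V|+1)^D$ sum vectors occur. We use two facts.

**(F1)** If $S$ has a fractional selection with row sums at most 0, it has a selection with row sums at most $DR$. This follows from Lemma 2.3.

**(F2)** If $S$ is balanced and a selection has row sums at most $e\in\mathbb N$, then changing it at $O(e)$ points makes all row sums at most 0. Indeed, apply Lemma 2.4 to the differences to a balancing selection. For each positive row, switch at most $e$ blocks that lower it.

### 3.1 Reduction to Problems with One Row

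For $\pi\in\mathbb R^D_+$ put $a_v(\pi):=\min\{\pi^Tz\mid z\in Z_v\}$.

**Theorem 3.1.1** *There is a finite set $\mathcal R\subset\mathbb Z^D_+$, depending only on $D$ and $R$, with the following property. Let $V$ be balanced and $T:=\sum_{\rho\in\mathcal R}\tau(a(\rho))$. One can compute a graph $H$ on $V$ with $d(H)\le T$ and a fractional selection $\bar z$ with $\sum_K\tau_K(\bar z)=O(T)$, where $K$ runs over the components of $H$.*

**Proof.** Cut $\mathbb R^D_+$ by all hyperplanes through the origin that have an integral normal of norm at most $R$. Each function $a_v$ is linear on each resulting cone. Triangulate this fan without adding rays, and let $\mathcal R$ consist of the primitive integral generators of the rays.

Writing $\pi$ in terms of the generators of its cone gives $\pi=\sum_\rho\lambda_\rho(\pi)\rho$ and
$$a_v(\pi)=\sum_\rho\lambda_\rho(\pi)\,a_v(\rho).$$
The functions $\lambda_\rho$ are nonnegative, continuous and piecewise linear. So they are $\kappa$-Lipschitz for a constant $\kappa$.

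Since $V$ is balanced, each $\tau(a(\rho))$ is finite. Take an integral optimal flow for each $\rho$, and let $H$ consist of the pairs that carry flow. Then $d(H)\le T$. No flow leaves a component, so $\sum_K\sum_\rho\tau_K(a(\rho))\le T$.

Minimizing $\tau_K(\bar z)$ over fractional selections is a linear program. Its dual maximizes $\sum_{v\in K}a_v(\pi(v))$ over maps $\pi:K\to\mathbb R^D_+$ whose coordinates are potentials. For such a map, each $\lambda_\rho\circ\pi/\kappa$ is a potential. By (1),
$$\sum_{v\in K}a_v(\pi(v))=\sum_\rho\sum_{v\in K}a_v(\rho)\lambda_\rho(\pi(v))\le\kappa\sum_\rho\tau_K(a(\rho)).$$
The dual is feasible and bounded, so the primal has a solution within this bound. ■

### 3.2 Integral Selections

**Theorem 3.2.1** *Let $V$ be balanced, let $H$ be a graph on $V$, and let $\bar z$ be a fractional selection with $\bar T:=\sum_K\tau_K(\bar z)<\infty$, summed over the components of $H$. One can compute a selection $z$ and a laminar family of sets $S$, called moats, with widths $\omega_S\ge0$. Every moat is an unbalanced union of components of $H$, and:*

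*(a) the moats separating $u$ and $v$ have total width at most $d(u,v)$;*

*(b) every moat satisfies $\operatorname{diam}S\le d(H[S])+2\sum_{S'\subsetneq S}\omega_{S'}$;*

*(c) $\tau(z)\le\bar T+O\big(d(H)+\sum_S\omega_S\big)$.*

**Proof.** We add edges to $H$ and call the current components *clusters*. While some cluster is unbalanced, raise the widths of all unbalanced clusters uniformly until (a) is tight for a pair from different clusters. Add that pair as an edge. The moats are the unbalanced clusters that occur, and (a) holds.

Inside a moat $S$, the added edges form a tree on the components of $H$, and every smaller moat spans a subtree. A path in this tree therefore crosses the boundary of each smaller moat at most twice. As the added edges are tight, (b) follows.

Now examine the added edges in reverse order. Delete an edge whenever all components remain balanced. We claim that the kept edges have length $O(\sum_S\omega_S)$.

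Fix a growth step. The kept edges between its clusters form a forest. Take a tree of this forest with at least one edge. Let $U$ be the union of its clusters, and let $p$ of them be unbalanced. The set $U$ is a union of final components, hence balanced. For a balanced leaf $Q$, the set $U\setminus Q$ is unbalanced. Otherwise the edge at $Q$ would have been deleted, since all earlier edges were present when it was examined.

On each cluster in $U$ choose a selection, with row sums at most 0 if the cluster is balanced and at most $DR$ otherwise. This is possible by (F1). By (F2), changing $O(p)$ points makes the row sums over $U$ at most 0. Collect the unbalanced clusters and those containing a changed point. Their combined row sums are at most $O(p)$. Every other cluster has nonpositive integral row sums, so adding $O(p)$ of them produces a balanced union $U'$.

If a balanced leaf $Q$ lay outside $U'$, then $U\setminus Q$ would be balanced. Thus there are $O(p)$ balanced leaves, and the degrees of the unbalanced clusters sum to $O(p)$. The length of the kept edges is the sum over all moats of width times degree. The claim follows by summing over the growth steps.

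Finally let $Y$ be a final component. A traversal of a spanning tree orders its points along a path whose length $\Lambda$ is at most twice the length of its edges. Apply Lemma 2.3 in this order, and then (F2). We obtain a selection $z$ with row sums over $Y$ at most 0, for which all prefix sums of $z-\bar z$ are $O(1)$.

Consider one row and a potential $\psi$ on $Y$. Subtracting $\min\psi$ does not decrease $\sum z_v\psi(v)$, so assume $0\le\psi\le\Lambda$. Summation by parts gives $\sum(z_v-\bar z_v)\psi(v)=O(\Lambda)$. By (1), $\tau_Y(z)\le\tau_Y(\bar z)+O(\Lambda)$. Summing over $Y$ proves (c). ■

**Corollary 3.2.2** *Let $w:V\times V\to\mathbb Z_+$, and let $w[S]$ be its sum over the pairs separated by $S$. If every $S\subseteq V$ has a selection with row sums at most $w[S]$, one can compute a selection of cost $O(d(w))$.*

**Proof.** The set $V$ is balanced, and the sum of $a(\rho)$ over any $S$ is at most $\|\rho\|_1w[S]$. Integrating over the sets $\{\psi>h\}$ of a potential gives $\tau(a(\rho))\le\|\rho\|_1d(w)$. Apply both theorems. Every moat has $w[S]\ge1$, so (a) gives $\sum\omega_S\le d(w)$. ■

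## 4 The Multiple Knapsack Problem by Levels

We fix the constants
$$q=\lceil8/\varepsilon\rceil,\quad R=q^3,\quad\Gamma=R(12q^2R+1)^{6q^2},\quad P=2R\Gamma^5,\quad L=P+20,\quad\gamma=\frac1{12q^2}.$$
From now on the constants in $O(\cdot)$ depend only on $\varepsilon$. The *level* of a number $t>0$ is $\ell(t):=\lfloor\log_qt\rfloor$. We write $\ell(i):=\ell(f_i)$, $\ell(k):=\ell(F_k)$ and $u_\ell:=q^{\ell-1}$.

### 4.1 The Relaxation and Its Rows

We prepare the instance in three steps.

1. Scale weights, capacities and fixed costs by a common factor so that all levels are at least 1. Round each $f_i$ down to a multiple of $u_{\ell(i)}$. Undoing this increases loads and costs by a factor of at most $1+1/q$.
2. For each knapsack $k$, add $o_k/F_k$ to its distance from every other point. The result is a metric. No cost decreases, and the cost of a solution at most doubles.
3. Add a *reserve knapsack* with capacity $q^2f(N)$ and no fixed cost, at distance $\Theta$ from all other points. The large number $\Theta$ is specified in subsection 5.3.

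The weights that now occur are called *types*. There are fewer than $q^2$ types per level. An item or type is *large* for $k$ if its level is $\ell(k)-1$ or $\ell(k)$, and *small* for $k$ if its level is lower. A *pattern* of $k$ provides $p_t\in\mathbb Z_+$ *slots* for each type $t$ that is large for $k$, with $\sum_ttp_t\le F_k$.

Our *relaxation* has the constraints
$$\sum_kx_{ik}=1,\qquad0\le x_{ik}\le y_k\le1,\qquad\sum_if_ix_{ik}\le F_ky_k,\qquad x_{ik}=0\text{ if }f_i>F_k,\tag{2}$$
$$\Big(\sum_{i:f_i=t}x_{ik}\Big)_{t\text{ large for }k}\in\operatorname{conv}\{\text{patterns of }k\}.\tag{3}$$
For the reserve knapsack we fix $x_{ik}=0$ and $y_k=1$. The relaxation has polynomial size and contains every solution. Its objective is $\operatorname{cost}(x,y):=\sum f_id(i,k)x_{ik}+\sum o_ky_k$.

Fix a point $(x,y)$ of the relaxation, and put
$$X_{k\ell}:=\sum_{i:\ell(i)\ge\ell+2}f_ix_{ik}.$$
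Each level $\ell$ has one *type row* for each of its types and one *volume row*. Given an integer *slack* $s\ge0$, we define integral vectors indexed by these rows. Entries not mentioned are zero.

- Item $i$ has the entry $-1$ in the row of its type. It has $f_i/u_\ell$ in the volume rows $\ell\in\{\ell(i)-1,\ell(i)\}$.
- Knapsack $k$ with pattern $p$ has the entry $p_t$ in the row of type $t$. In volume row $\ell$ it has
$$-\sum_{t:\ell(t)\ge\ell}\frac{tp_t}{u_\ell}\quad\text{if }\ell\in\{\ell(k)-1,\ell(k)\},\qquad-\Big\lceil\frac{F_k-X_{k\ell}}{u_\ell}\Big\rceil-sq^{\ell(k)-\ell}\quad\text{if }\ell\le\ell(k)-2.$$

A type row asks for an item for every slot. Volume row $\ell$ asks for room for the items of level at least $\ell$, where those of level at least $\ell+2$ are regarded as placed by $x$.

To obtain a system, choose a slack, an interval of levels, and a set of *present* knapsacks that includes the reserve. Keep only the rows of that interval. A present knapsack chooses among the vectors of its patterns. An *absent* knapsack has only the zero vector.

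All sets $Z_v$ have diameter at most $R$, and each level has at most $q^2$ rows. Empty patterns show that $V$ is balanced, because of the reserve. Moreover, *the rows of level $\ell$ depend only on the patterns of knapsacks of levels $\ell$ and $\ell+1$.*

### 4.2 Joining Two Selections

Fix such a system and a set $S\subseteq V$. In this subsection all knapsacks are present members of $S$, and all row sums are over $S$. Put
$$\mu_j:=\sum_{k:\ell(k)\ge j}q^{\ell(k)-j}.$$
Then $\mu_j\ge q\mu_{j+1}$, and there are at most $\mu_j$ knapsacks of level $j$.

**Lemma 4.2.1** *Let $e\in\mathbb Z_+$. Suppose that for each level $\ell$ a selection has row sums at most $e+e_\ell$ on that level, where $0\le e_\ell\le\mu_{\ell+6}$. Then raising the slack by one and deleting some slots makes all row sums at most $e$. Only slots of levels $\ell$ with $e_\ell>0$ are deleted.*

**Proof.** For each type of level $\ell$, delete at most $e_\ell$ slots so that its row sum is at most $e$. Volume row $\ell$ is affected only by deletions on levels $\ell$ and $\ell+1$. It now exceeds $e$ by at most
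$$(1+q^4)\mu_{\ell+6}+q^5\mu_{\ell+7}\le q^6\mu_{\ell+6}.$$
Raising the slack lowers it by $q^2\mu_{\ell+2}\ge q^6\mu_{\ell+6}$. ■

The next theorem says that, with one more unit of slack, decisions made $L$ levels apart are always compatible.

**Theorem 4.2.2** *Consider the rows of levels $c,\dots,c+L-1$. Let $z$ and $z'$ be selections with row sums at most $e\in\mathbb Z_+$ for slack $s$. Then for slack $s+1$ there is a selection with row sums at most $e$ that uses the patterns of $z$ on level $c$ and those of $z'$ on level $c+L$.*

**Proof.** Number the levels so that $c=0$, and put $\delta_k:=z'_k-z_k$. We choose a set $B$ of knapsacks to follow $z'$, while the others follow $z$. The *error* in a row is the distance of $\sum_{k\in B}\delta_k$ from the interval between $0$ and $\sum_k\delta_k$. The new row sum is at most $e$ plus the error.

By Lemma 4.2.1 it suffices to arrange three things:

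- $B$ contains all knapsacks of level $L$ and none of level 0;
- errors on level $\ell$ are at most $\mu_{\ell+6}$;
- there are no errors on levels $0$ and $L-1$.

*Case 1: $\mu_j\ge\Gamma\mu_{j+1}$ for some $j\in\{7,\dots,L-1\}$.* Apply Lemma 2.4 to the knapsacks of levels $j-5,\dots,j+1$ and the at most $6q^2$ rows of levels $j-5,\dots,j$. The blocks have size at most $\Gamma/R$. Let $B$ consist of all knapsacks above level $j$ and all blocks that meet level $j+1$.

There is no error above level $j$ or below level $j-6$. By Lemma 2.4 there is none on levels $j-5,\dots,j$. The chosen blocks contain at most $\mu_{j+1}\Gamma/R$ knapsacks. So the errors on level $j-6$ are at most $\Gamma\mu_{j+1}\le\mu_j$, as required.

*Case 2: $\mu_j<\Gamma\mu_{j+1}$ for all these $j$.* In particular $\mu_L\ge1$. Put $\theta_j:=\min\{1,\max\{0,(j-7)/P\}\}$. The vectors $\delta_k$ of level $j$ are supported on at most $2q^2$ rows. By Lemma 2.3, some subset of them has a sum within $2q^2R$ of $\theta_j$ times their total. Take none of them if $\theta_j=0$ and all if $\theta_j=1$. Let $B$ be the union of these subsets.

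Errors occur only for $7\le\ell\le P+6$. Comparing with $\theta_\ell\sum_k\delta_k$, we see that they are at most
$$\frac{R\mu_{\ell+1}}P+4q^2R\le\frac{\mu_{\ell+6}}2+4q^5\le\mu_{\ell+6}.$$
Here we used $\mu_{\ell+1}\le\Gamma^5\mu_{\ell+6}$ and $\mu_{\ell+6}\ge q^{L-\ell-6}\ge q^8$. ■

## 5 Rounding and Separation

Starting from $(x,y)$, we either find a violated valid inequality or construct an assignment of cost $O(\operatorname{cost}(x,y))$.

### 5.1 A First Set of Knapsacks

We refer to $y(A)$ as the *mass* of $A\subseteq M$.

**Lemma 5.1.1** *One can compute a set $M_1\supseteq\{k\mid y_k\ge\gamma\}$ and a partial map $\nu:M\setminus M_1\to M_1$ with the following properties. Here $r_k:=d(k,\nu(k))$, and $r_k:=\infty$ where $\nu$ is undefined.*

*(a) $o(M_1)\le8\gamma^{-1}\sum_ko_ky_k$.*

*(b) $\ell(\nu(k))\ge\ell(k)$, and $\sum_{k:\nu(k)=k'}y_kq^{\ell(k)}\le4\gamma q^{\ell(k')}$ for all $k'\in M_1$.*

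*(c) For all $v\in V$ and $h\ge0$, the set $\{k\notin M_1\mid d(v,k)\le h,\ r_k>4h\}$ has mass at most $\gamma$.*

**Proof.** We first show that for any $A\subseteq M$ and $\zeta>0$ one can compute $B\subseteq A$ with $o(B)\le6\zeta^{-1}\sum_{k\in A}o_ky_k$ and the following property.

($\star$) For all $v$ and $h$, the knapsacks $k\in A$ with $d(v,k)\le h$ that have no member of $B$ of level at least $\ell(k)$ within distance $2h$ have mass at most $\zeta$.

We use induction on $|A|$. Order $A$ by nonincreasing level. Among $k$ and its predecessors, let $A_k$ be the smallest ball around $k$ of mass at least $\zeta/2$, if there is one. Put each $k$ into a set $B_0$ independently with probability $\min\{1,4y_k/\zeta\}$.

Call $k$ *missed* if $A_k$ exists and avoids $B_0$. This has probability at most $\exp(-2)$, and the first knapsack is never missed. Since $4+12\exp(-2)<6$, the method of conditional expectations finds an outcome with
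$$o(B_0)+12\zeta^{-1}\sum_{k\text{ missed}}o_ky_k\le6\zeta^{-1}\sum_{k\in A}o_ky_k.$$
Apply the induction hypothesis to the missed knapsacks with $\zeta/2$, and add the result to $B_0$ to obtain $B$.

The missed knapsacks contribute at most $\zeta/2$ in ($\star$). If the others contributed $\zeta/2$ or more, the last of them would have a ball $A_k$ of radius at most $2h$. This ball meets $B_0$, a contradiction.

Now take $A=M$ and $\zeta=\gamma$, and start with $M_1:=B\cup\{k\mid y_k\ge\gamma\}$. Attach every other $k$ to a nearest member of $B$ of level at least $\ell(k)$, if one exists. For each $k'\in B$ and each level, sort the attached knapsacks of that level by increasing distance from $k'$. Cut the list into groups of mass in $[\gamma,2\gamma)$, the last possibly lighter.

Map the first group to $k'$. Map each later group to the cheapest member of the preceding group. Add these cheapest members to $M_1$ and remove them from the domain of $\nu$. They cost at most $\gamma^{-1}\sum o_ky_k$, which gives (a). Each knapsack receives at most one group per level, which gives (b). Distances at most double, so ($\star$) gives (c). ■

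**Lemma 5.1.2** *There is a fractional assignment $\hat x$ of all items to $M_1$ with $\sum f_id(i,k)\hat x_{ik}=O(\operatorname{cost}(x,y))$ that uses only pairs with $\ell(i)\le\ell(k)$. The corresponding quantities $\hat X_{k\ell}$ satisfy $\hat X_{k\ell}\le X_{k\ell}+u_{\ell(k)}$.*

**Proof.** Put $h_i:=\gamma^{-1}\sum_kx_{ik}d(i,k)$. For $k\notin M_1$, discard $x_{ik}$ if $d(i,k)>h_i$ or $r_k>4h_i$, and otherwise move it to $\nu(k)$. By Markov's inequality, $x_{ik}\le y_k$ and Lemma 5.1.1(c), each item loses at most $2\gamma$. Rescale it by a factor of at most $1+4\gamma$. Its average distance is then $O(h_i)$. By (2) and Lemma 5.1.1(b),
$$\hat X_{k\ell}\le(1+4\gamma)\big(X_{k\ell}+4\gamma q^{\ell(k)+1}\big)\le X_{k\ell}+12\gamma q^{\ell(k)+1}=X_{k\ell}+u_{\ell(k)}.\qquad■$$

### 5.2 Two Classes of Joint Inequalities

Fix a multiple $c$ of $L$. Call a knapsack *high* if its level exceeds $c+2L$. The *window* at $c$ is the system with the rows of levels $c-L,\dots,c+L$ in which exactly the high knapsacks outside $M_1$ are absent. It has $D\le q^2(2L+1)$ rows. Let $N_c$ be the set of items of levels $c-L,\dots,c+2L$, and put
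$$W_c(x):=\sum_{i\in N_c}\sum_kd(i,k)x_{ik}.$$

The first class of inequalities controls the one-row problems of Theorem 3.1.1. Use slack 1, fix $\rho\in\mathcal R$, and let $a:=a(\rho)$. Let $g$ be an optimal $a$-flow and $\psi$ an optimal potential in (1), both vertex solutions. Write $\rho_\ell$ for the entry of $\rho$ in volume row $\ell$, and put
$$\sigma_k:=\sum_{\ell\le\ell(k)-2}\rho_\ell\,q^{\ell(k)-\ell},$$
summed over the levels of the window. On high knapsacks, $\sigma_k$ is proportional to $q^{\ell(k)}$.

Let $(x',y')$ denote a variable point of the relaxation. For present $k$, define $b_k(x')$ like $a_k$, but with the entries in the volume rows $\ell\le\ell(k)-2$ replaced by $-(F_k-X'_{k\ell})/u_\ell$. These entries do not depend on the pattern, so $b_k$ is affine in $x'$. Comparing entries gives
$$|a_k-b_k(x')|\le2q^2\sigma_k,\qquad a_k-b_k(x)\le-\sigma_k.\tag{4}$$
Finally put
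$$A:=\{k\text{ absent}\mid\psi(k)<2r_k\},\qquad A_v:=\{k\in A\mid9d(v,k)<\psi(v)\}.$$

**Lemma 5.2.1** *Every point $(x',y')$ of the relaxation with integral $y'$ satisfies the linear inequality*
$$\begin{aligned}\tau(a)\le{}&9R\|\rho\|_1W_c(x')+10\sum_{u,v}g(u,v)d(u,v)\,y'(A_u)\\&+\sum_{k\text{ present}}\psi(k)\big(a_k-b_k(x')+2q^2\sigma_k\,y'(A_k)\big)+\sum_{k\text{ absent},\,k\notin A}q^2\sigma_k\psi(k)\,y'_k.\end{aligned}\tag{5}$$
*If $(x,y)$ satisfies (5), then $\tau(a)=O(W_c(x))$.*

**Proof.** Define
$$\psi'(v):=\min\big(\{\psi(v)\}\cup\{9d(v,k)\mid k\in A,\ y'_k=1\}\big).$$
This function is 9-Lipschitz and satisfies $0\le\psi'\le\psi$. It equals $\psi(v)$ whenever $y'(A_v)=0$. Put $b_i:=a_i$ for items, $b_k:=b_k(x')$ for present knapsacks, and $b_k:=-q^2\sigma_ky'_k$ for absent ones. Then
$$\tau(a)=\sum_vb_v\psi'(v)+\sum_va_v(\psi-\psi')(v)+\sum_v(a_v-b_v)\psi'(v).$$
We bound the three sums.

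For the first, we claim that $b_k\le-\sum_ix'_{ik}a_i$ for every $k$. For present $k$, use the fractional pattern (3). In each row its vector is at most minus the $x'$-weighted sum of the item vectors. In the volume rows $\ell\le\ell(k)-2$ this follows from the knapsack constraint, and in the other rows from the definitions. For absent $k$, we have $\sum_ix'_{ik}a_i\le\sum_\ell\rho_\ell F_ky'_k/u_\ell\le q^2\sigma_ky'_k$. Since $|a_i|\le R\|\rho\|_1$, and $a_i=0$ outside $N_c$, the first sum is at most
$$\sum_{i,k}x'_{ik}a_i\big(\psi'(i)-\psi'(k)\big)\le9R\|\rho\|_1W_c(x').$$

The function $\psi-\psi'$ is nonnegative and 10-Lipschitz. As $g$ is an $a$-flow, the second sum is at most
$$\sum_{u,v}g(u,v)\big((\psi-\psi')(u)-(\psi-\psi')(v)\big)\le10\sum_{u,v}g(u,v)d(u,v)\,y'(A_u).$$

In the third sum, (4) bounds the term of a present knapsack by its term in (5). An absent knapsack contributes $q^2\sigma_ky'_k\psi'(k)$, which vanishes for $k\in A$. This proves (5).

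Now evaluate (5) at $(x,y)$. Let $k\in A_v$ and $h:=\psi(v)/9$. Then $d(v,k)<h$ and $2r_k>\psi(k)>8h$. So Lemma 5.1.1(c) gives $y(A_v)\le\gamma$.

For absent $k\notin A$, the knapsack $\nu(k)$ is high and present, and $\psi(\nu(k))\ge\psi(k)-r_k\ge\psi(k)/2$. By (4) and Lemma 5.1.1(b), the second line of (5) is at most
$$\sum_{k\text{ present}}\psi(k)\sigma_k(-1+2q^2\gamma+8q^2\gamma)\le0.$$
Hence $\tau(a)\le9R\|\rho\|_1W_c(x)+10\gamma\tau(a)$, and $10\gamma<1/2$. ■

The second class extends the multiple cover inequalities. If $I$ is a multiple cover with respect to $J$, and $K\subseteq M\setminus J$, every solution satisfies
$$\sum_{i\in I}\sum_{k\in J\cup K}x'_{ik}\le|I|-1+y'(K).\tag{6}$$

**Theorem 5.2.2** *One can compute either an inequality (5) or (6) violated by $(x,y)$, or a selection $z^c$ for the window at $c$ with slack 2 such that $\tau(z^c)=O(W_c(x))$.*

**Proof.** Test (5) for every $\rho\in\mathcal R$. If none is violated, Theorem 3.1.1 with slack 1 gives $H$ and $\bar z$ for which both $d(H)$ and $\bar T$ are $O(W_c(x))$. Raise the slack to 2, which only lowers entries, and apply Theorem 3.2.1. It remains to bound the total width of the moats.

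First, no moat contains a present high knapsack. Indeed, by (F1) a moat has a selection with row sums at most $DR$ for slack 1. A present high knapsack would give $\mu_{\ell+6}\ge q^{L-5}\ge DR$ on every level of the window. By Lemma 4.2.1 the moat would be balanced for slack 2.

For a moat $S$, let $I:=S\cap N_c$, and let $J$ and $K$ be its present and absent knapsacks. Let $\xi(S)$ be the sum of $x_{ik}$ over the pairs with $i\in N_c$ that $S$ separates. Call $S$ *light* if $y(K)\le1/2$, and *heavy* otherwise. Put $\eta:=q^{-3L-2}$.

Suppose $\xi(S)<\eta$. We claim that $I$ is a multiple cover with respect to $J$. Otherwise pack $I$ into $J$, and give each knapsack the pattern of its large items. The type rows then have sums at most 0. Consider a volume row $\ell$. The packing shows that
$$\sum_{i\in I:\ell(i)\ge\ell}f_i\le\sum_{\substack{k\in J\\\ell(k)\in\{\ell,\ell+1\}}}\ \sum_{t:\ell(t)\ge\ell}tp_{kt}+\sum_{\substack{k\in J\\\ell(k)\ge\ell+2}}F_k.$$
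Since $J$ contains no high knapsack,
$$\sum_{k\in J}X_{k\ell}\le\sum_{i\in I:\ell(i)\ge\ell+2}f_i+\xi(S)q^{c+2L+1},$$
and the last term is less than $u_\ell$. Together these show that the row sum is less than 1. It is an integer, so $S$ is balanced, a contradiction.

If in addition $S$ is light, the left side of (6) at $(x,y)$ is at least $|I|-\xi(S)>|I|-1/2$. We then return this violated inequality. Otherwise all light moats have $\xi(S)\ge\eta$, and Theorem 3.2.1(a) gives
$$\sum_{S\text{ light}}\omega_S\le\eta^{-1}W_c(x).$$

Let $S$ be a minimal heavy moat. By Lemma 5.1.1(c), some $k\in K$ has $r_k\le4\operatorname{diam}S$. The knapsack $\nu(k)$ is present and high, so it lies in no moat. All moats containing $S$ therefore separate $k$ from $\nu(k)$, and their total width is at most $4\operatorname{diam}S$. The minimal heavy moats are disjoint, and their proper submoats are light. By Theorem 3.2.1(b),
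$$\sum_{S\text{ heavy}}\omega_S\le4d(H)+8\sum_{S\text{ light}}\omega_S=O(W_c(x)).\qquad■$$

### 5.3 Constructing the Assignment

**Theorem 5.3.1** *Given a point $(x,y)$ of the relaxation, one can compute either a violated inequality (5) or (6), or an assignment of all items with loads at most $(1+6/q)F_k$ and cost $O(\operatorname{cost}(x,y))$. The constant does not depend on $\Theta$.*

**Proof.** Let $\ell_{\max}$ be the highest level that occurs. It is polynomial in the input size. Apply Theorem 5.2.2 for $c=0,L,2L,\dots$ up to $\ell_{\max}+L$, and suppose that no violated inequality is found. Each item lies in at most four sets $N_c$, and $q^c\le q^Lf_i$ for $i\in N_c$. Hence
$$\sum_cq^c\tau(z^c)=O(\operatorname{cost}(x,y)).\tag{7}$$

*Step 1: the knapsacks.* Fix integral optimal flows for all rows of all $z^c$. Obtain $M_2$ from $M_1$ by adding, for each $c$, the knapsacks that are not high for $c$ and are incident with a flow of $z^c$. A pair incident with such a knapsack $k$ has length at least $o_k/F_k\ge o_kq^{-c-2L-1}$. By (7) and Lemma 5.1.1(a), $o(M_2)=O(\operatorname{cost}(x,y))$.

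From now on exactly the knapsacks of $M_2$ are present. The chosen flows remain feasible: a knapsack that becomes absent in a window carried no flow there, and one that becomes present has only nonpositive entries there.

*Step 2: the patterns.* For each $c$, give the knapsacks of level $c$ their patterns from $z^c$. For $c\le\ell_{\max}$, consider the system with the rows of levels $c,\dots,c+L-1$ and slack 3, with the patterns on levels $c$ and $c+L$ fixed in this way.

Let $w$ be the sum of the flows of $z^c$ and $z^{c+L}$. Over any set $S$, both selections have row sums at most $w[S]$. By Theorem 4.2.2, the hypothesis of Corollary 3.2.2 holds. We obtain a selection of cost $O(\tau(z^c)+\tau(z^{c+L}))$.

Consecutive systems agree on their common level. So every knapsack in $M_2$ now has one pattern. Let $\tau^t$ be the resulting cost of type row $t$, and $\tau_\ell$ that of volume row $\ell$. By (7),
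$$\sum_tt\,\tau^t+\sum_\ell u_\ell\tau_\ell=O(\operatorname{cost}(x,y)).\tag{8}$$

*Step 3: the slots.* Decompose an integral optimal flow of each type row into paths. This matches the slots to distinct items of their type. We obtain a partial assignment $\beta$ of cost at most $\sum_tt\,\tau^t$. Let $U$ be the set of unassigned items, and put
$$C_k:=F_k+5u_{\ell(k)}-f(\beta^{-1}(k))\ge0\qquad(k\in M_2).$$

*Step 4: the remaining items.* Consider the linear program that assigns each item of $U$ fractionally to knapsacks of $M_2$ for which it is small, within the capacities $C_k$ and at minimum cost. Its dual maximizes
$$\sum_{i\in U}f_i\lambda_i-\sum_kC_k\pi_k$$
subject to $\pi\ge0$ and $\lambda_i\le\pi_k+d(i,k)$ for all admissible pairs.

Take a dual feasible point and a number $\Omega\ge0$ that is at least every $\lambda_i$. Put $\varphi_\ell:=0$ for $\ell\le0$, and for $\ell\ge1$ put
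$$\varphi_\ell(v):=\min\big(\{\Omega\}\cup\{\pi_k+d(v,k)\mid k\in M_2,\ \ell(k)\ge\ell+2\}\big).$$
These functions are potentials and are nondecreasing in $\ell$. They satisfy $\lambda_i\le\varphi_{\ell(i)}(i)$ and $\varphi_{\ell(k)-2}(k)\le\pi_k$. With $\psi_\ell:=\varphi_\ell-\varphi_{\ell-1}$, each $\psi_\ell/2$ is a potential.

For $k\in M_2$ with $\ell(k)\ge\ell+2$, Lemma 5.1.2 shows that $u_\ell$ times its entry in volume row $\ell$ is at least
$$X_{k\ell}-F_k-4u_{\ell(k)}\ge\hat X_{k\ell}-C_k-f(\beta^{-1}(k)).$$
Applying (1) to volume row $\ell$ therefore gives
$$\begin{aligned}2u_\ell\tau_\ell\ge{}&\sum_{i:\ell(i)\in\{\ell,\ell+1\}}f_i\psi_\ell(i)+\sum_{i:\ell(i)\ge\ell+2}\sum_kf_i\hat x_{ik}\psi_\ell(k)\\&-\sum_{i\notin U:\ell(i)\ge\ell}f_i\psi_\ell(\beta(i))-\sum_{k\in M_2:\ell(k)\ge\ell+2}C_k\psi_\ell(k).\end{aligned}$$

Sum over $\ell=1,\dots,\ell_{\max}$. All terms telescope. In the first line, item $i$ contributes
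$$f_i\Big(\varphi_{\ell(i)}(i)-\varphi_{\ell(i)-2}(i)+\sum_k\hat x_{ik}\varphi_{\ell(i)-2}(k)\Big)\ge f_i\varphi_{\ell(i)}(i)-f_i\sum_k\hat x_{ik}d(i,k).$$
In the second line, an item $i\notin U$ contributes at least $-f_i\varphi_{\ell(i)}(i)-f_id(i,\beta(i))$, and knapsack $k$ contributes at least $-C_k\pi_k$. Thus
$$\sum_{i\in U}f_i\lambda_i-\sum_kC_k\pi_k\le2\sum_\ell u_\ell\tau_\ell+\sum_{i,k}f_id(i,k)\hat x_{ik}+\sum_{i\notin U}f_id(i,\beta(i)).$$

By (8) and Lemma 5.1.2, the right side is $O(\operatorname{cost}(x,y))$. The dual is feasible and bounded, so the primal has a solution of this cost. Round it by Lemma 2.2. An item that is small for $k$ weighs less than $u_{\ell(k)}\le F_k/q$. Hence the total load of $k$ is at most $(1+6/q)F_k$. ■

We now choose $\Theta$ larger than all other distances, and larger than $\sum_{i,k}f_id(i,k)+\sum_ko_k$ times the constant of Theorem 5.3.1. Then the assignment does not use the reserve knapsack. With the original weights, its loads are at most $(1+1/q)(1+6/q)F_k\le(1+\varepsilon)F_k$.

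**Proof of Theorem 1.2.** Put $y_k:=1$ for all $k$. The individual inequalities imply the knapsack conditions in (2) and (3), also after the weights are rounded down. Since $y$ is integral, Lemma 5.2.1 shows that (5) is never violated. Since $M_1=M$, no knapsack is absent, so (6) arises only with $K=\emptyset$. A multiple cover for the rounded weights is also one for the original weights. Now apply Theorem 5.3.1. ■

**Proof of Theorem 1.1.** The inequalities (5) and (6) hold for every solution of the prepared instance. Their encoding length is polynomial in the size of the instance, independently of $(x,y)$. This is because $a$ is integral and bounded in terms of the instance, and $g$ and $\psi$ are vertex solutions.

For a bound $b$, consider the polytope defined by the relaxation, the constraint $\operatorname{cost}(x,y)\le b$, and all inequalities that the procedure can generate. Run the ellipsoid method [GLS88], checking the explicit constraints first and then using Theorem 5.3.1 as the separation oracle. In polynomial time, either the oracle returns an $\varepsilon$-solution of cost $O(b)$, or the polytope is found to be empty. In the second case every solution costs more than $b$.

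After scaling, the costs of solutions are integers. Binary search finds an integer $b$ for which the first case occurs while the second occurs for $b-1$. This $b$ is at most the optimum of the prepared instance, which is at most twice the original optimum. ■

**Remark 5.3.2** We have $L=2^{O(q^2\log q)}$, and every system has at most $q^2(2L+1)$ rows. By Cramer's rule, the constants of section 3 are at most exponential in a polynomial of $D$ and $R$. The remaining losses are $q^{O(L)}$. In this remark $O(\cdot)$ hides absolute constants. Thus $\alpha(\varepsilon)\le2^{2^{\operatorname{poly}(1/\varepsilon)}}$. The degree of the running time also depends on $\varepsilon$. ■

## 6 Conclusions

For costs equal to weight times distance, a cutting plane method achieves a constant factor at overload $1+\varepsilon$, whatever the capacities and fixed costs. Without fixed costs, multiple covers are the only joint inequalities needed. Example 2.1 shows that volume covers and inequalities on boundedly many knapsacks cannot replace them.

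Our constants are far too large for computation. We leave open whether $\alpha(\varepsilon)$ can be made polynomial in $1/\varepsilon$. We also leave open whether the theorems extend to costs $w_id(i,k)$ with multipliers $w_i$ unrelated to the weights.
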